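\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Msf}{\mathsf{M}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Rsf}{\mathsf{R}}
\newcommand{\qsf}{\mathsf{q}}
\newcommand{\Fq}{\mathbb{F}_{\mathsf{q}}}
\newcommand{\Dp}{\mathbb{D}'}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\Ind}{\mathsf{Ind}}

\title{A Short Proof of the Ma--Tuninetti Theorem\\
on Scalar Linear Function Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cache-aided Scalar Linear Function Retrieval (SLFR), each user
requests a linear combination of the files. The server can send only
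the multicast messages that involve a set of leader users, provided
that the other messages can be reconstructed from them. Ma and
Tuninetti characterized the non-zero encoding coefficients that allow
this: each decoding coefficient is a minor of the demands times a
factor determined by the encoding coefficients, which in turn obey
the cycle constraints of a graph. This paper gives a short proof over
every finite field, with no recursion to solve. The constraints are
always sufficient. They are necessary when none of the minors
vanishes, and also when the same encoding coefficients must serve all
demands with a given leader set. For any other fixed demand we
determine which constraints remain. We also prove that, however many
messages are omitted, a spanning tree of a single graph gives the
coefficients that the full set of constraints leaves free.
\end{abstract}

\section{Introduction}
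\label{sec:intro}

In the coded caching scheme of Maddah-Ali and Niesen~\cite{man}, one
multicast message serves several users, each of whom cancels the
unwanted terms with its cache. Yu {\it et al.}~\cite{yma} observed
that some of these messages are redundant when requests repeat.
Wan {\it et al.}~\cite{wan} carried this over to Scalar Linear
Function Retrieval (SLFR), where users request linear combinations of
the files. Their {\it encoding coefficients} are alternating signs,
an idea from Sun and Jafar~\cite{sun}. Their {\it decoding
coefficients}, which express the omitted messages in terms of the
transmitted ones, are signed determinants. Alternating signs have
recently served the same purpose in a model with distributed
sources~\cite{cai}.

Ma and Tuninetti~\cite{mt} determined which other coefficients work.
Their proof sorts the decoding coefficients into levels, solves each
level by Cramer's rule, substitutes the result into the next level,
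merges the two resulting families of ratios, and unrolls the
recursion~\cite[eqs.~(21)--(36)]{mt}. It divides by minors of the
demands, which may be zero. When several messages are omitted, the
reduction to one message and the compatibility of the resulting
constraints are asserted without proof.

This paper replaces that computation with two textbook facts.
{\it First, $r+1$ vectors that span an $r$-dimensional space satisfy
only one linear relation, up to scaling.} Decodability is a list of
such relations, so it suffices to exhibit one relation and compare.
{\it Second, an alternating multilinear function of the rows of a
square matrix is a constant multiple of the determinant.} This gives
the product form of the decoding coefficients for all demands at
once, over any field. Two further short arguments supply the steps
needed for several omitted messages.

We share with~\cite{mt} the starting
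equations~\eqref{eq:rel}--\eqref{eq:rec} and one Laplace expansion,
all of which are derived below. The role of bases among the demand
vectors is already visible in~\cite{wan}. Potentials and spanning
trees are standard tools for gain graphs~\cite{zas}, and we glue
potentials by the usual patching argument of \v{C}ech cohomology.
The journal version~\cite{mtj} of~\cite{mt}, as we recall its
abstract, states the constraints on a ``universal graph,'' so we claim
no novelty for the use of a single graph. We did not have the text
of~\cite{mtj}, and our comparisons refer to~\cite{mt}.

Section~\ref{sec:model} describes the schemes under study,
Section~\ref{sec:main} states the theorem, and
Section~\ref{sec:proof} contains its entire proof.
Section~\ref{sec:end} concludes. The examples in the Appendices
explain the form in which the theorem is stated.

Our notation is mostly that of~\cite{mt}.
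\begin{itemize}
\item $[b]:=\{1,\ldots,b\}$, and $\Omega_{\Uc}^{t}$ is the family of
$t$-element subsets of $\Uc$.
\item $\Tc+k:=\Tc\cup\{k\}$ and $\Sc-k:=\Sc\setminus\{k\}$.
\item $M[\Qc,\Sc]$ has the rows $\Qc$ and the columns $\Sc$ of $M$, in
increasing order. The empty matrix has determinant $1$.
\item $\Ind_{\Sc,k}:=|\{j\in\Sc:j\le k\}|$ if $k\in\Sc$, and
$\Ind_{\Sc,k}:=0$ otherwise.
\end{itemize}

\section{Problem Formulation and Known Results}
\label{sec:model}

\subsection{Problem Formulation}
A server holds $\Nsf$ files $F_1,\ldots,F_{\Nsf}$, which are arbitrary
vectors of equal length over $\Fq$. Each of $\Ksf$ users fills a cache
of the size of $\Msf$ files. User $k$ then requests
$B_k=\sum_{i}d_{k,i}F_i$, for a demand vector
$\mathbf{d}_k\in\Fq^{\Nsf}$. The server broadcasts a signal of the size
of $\Rsf$ files, from which every user must recover its request with
the help of its cache.

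\subsection{Known Results}
For $t\in\{0,\ldots,\Ksf\}$ and demand vectors of rank $r$, the scheme
of~\cite{wan} achieves
\begin{equation}
(\Msf,\Rsf)=\left(\frac{\Nsf t}{\Ksf},\
\frac{\binom{\Ksf}{t+1}-\binom{\Ksf-r}{t+1}}{\binom{\Ksf}{t}}\right).
\end{equation}
Its worst-case load is optimal under uncoded
placement~\cite{yma,wan}. It belongs to the following family of
schemes.

\paragraph{Cache Placement}
The symbol positions are split into equal parts indexed by
$\Tc\in\Omega_{[\Ksf]}^{t}$. The users in $\Tc$ store part $\Tc$ of
every file. We write $B_{k,\Tc}$ for part $\Tc$ of $B_k$.

\paragraph{Delivery}
Let $\Lc$ be a set of $r$ users, the {\it leaders}, whose demand
vectors form a basis of the span of all demand vectors. Then
$B_k=\sum_{\ell\in\Lc}x_{k,\ell}B_\ell$. The {\it transformed demand
matrix} $\Dp$ has rows $\xv_k=(x_{k,\ell})_{\ell\in\Lc}$,
$k\in[\Ksf]$. The rows of the leaders are the unit vectors, and the
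other rows can be arbitrary. Given non-zero encoding coefficients
$\alpha_{k,\Tc}\in\Fq$, $k\notin\Tc$, the multicast messages are
\begin{equation}
W_{\Sc}=\sum_{k\in\Sc}\alpha_{k,\Sc-k}\,B_{k,\Sc-k},
\qquad \Sc\in\Omega_{[\Ksf]}^{t+1}.
\label{eq:W}
\end{equation}
A user $k\in\Sc$ obtains its missing block $B_{k,\Sc-k}$ from $W_\Sc$.
The server sends $W_\Sc$ only when $\Sc$ contains a leader. For each
$\Ac\in\Omega_{[\Ksf]\setminus\Lc}^{t+1}$ we therefore ask for
decoding coefficients $\beta^{(\Ac)}_{\Sc}\in\Fq$ such that
\begin{equation}
\sum_{\Sc\in\Omega_{[\Ksf]}^{t+1}}\beta^{(\Ac)}_{\Sc}\,W_{\Sc}=0
\quad\text{for all values of the files},
\label{eq:dec}
\end{equation}
where $\beta^{(\Ac)}_{\Ac}=-1$ and $\beta^{(\Ac)}_{\Sc}=0$ for every
other set $\Sc$ without leaders. The encoding coefficients
of~\cite{wan}, as written in~\cite{mt}, are
\begin{equation}
\epsilon_{k,\Sc-k}:=
(-1)^{\Ind_{\Sc\cap\Lc,k}+\Ind_{\Sc\setminus\Lc,k}}.
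\label{eq:eps}
\end{equation}

From now on $\Lc$ is fixed and, as in~\cite{mt}, $1\le r\le\Nsf$. We
assume $\Ksf-r\ge t+1$, since otherwise every message is sent. We call
$\alpha$ {\it feasible} if decoding coefficients exist for every $\Ac$
and every $\Dp$.

\section{Main Result}
\label{sec:main}

For $\Ac\in\Omega_{[\Ksf]\setminus\Lc}^{t+1}$ and
$\Sc\in\Omega_{\Ac\cup\Lc}^{t+1}$, let
\[
\Delta^{(\Ac)}_{\Sc}:=\det\Dp[\Ac\setminus\Sc,\ \Sc\setminus\Ac].
\]
The conditions of~\cite[Sec.~III]{mt} are the product form
\begin{equation}
\beta^{(\Ac)}_{\Sc}=
\begin{cases}
\tb^{(\Ac)}_{\Sc}\,\Delta^{(\Ac)}_{\Sc} & \Sc\subseteq\Ac\cup\Lc,\\
0 & \text{otherwise},
\end{cases}
\label{eq:prod}
\end{equation}
and the following system in the unknowns
$\tb^{(\Ac)}_{\Sc},c^{(\Ac)}_{\Tc}\in\Fq$, always normalized by
$\tb^{(\Ac)}_{\Ac}=-1$:
\begin{align}
\tb^{(\Ac)}_{\Tc+k}\,\alpha_{k,\Tc}
&=(-1)^{\phi^{(\Ac)}_{k,\Tc}}\,c^{(\Ac)}_{\Tc},
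\label{eq:sys}\\
\phi^{(\Ac)}_{k,\Tc}&:=
\begin{cases}
1+\Ind_{(\Tc+k)\setminus\Ac,k} & k\in\Lc\setminus\Tc,\\
\Ind_{\Ac\setminus\Tc,k} & k\in\Ac\setminus\Tc.
\end{cases}
\notag
\end{align}
There is one equation for each $\Tc\in\Omega_{\Ac\cup\Lc}^{t}$ and
$k\in(\Ac\cup\Lc)\setminus\Tc$. The system does not involve $\Dp$.

For a set $\Uc$ of at least $t$ users, let $\Gc(\Uc)$ be the graph on
$\Omega_{\Uc}^{t}\cup\Omega_{\Uc}^{t+1}$ in which $\Tc$ is joined to
$\Tc+k$ by an edge carrying $\alpha_{k,\Tc}$. It is connected, because
two $t$-sets that differ by one exchange have a common neighbor and
every $(t+1)$-set has a neighbor. A {\it potential} on $\Gc(\Uc)$ is a
function $p$ from the vertices to $\Fq\setminus\{0\}$ such that
\begin{equation}
p(\Tc+k)\,\alpha_{k,\Tc}=\epsilon_{k,\Tc}\,p(\Tc)
\quad\text{on every edge}.
\label{eq:pot}
\end{equation}
By connectivity, two potentials differ by a constant factor.

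\begin{theorem}[after Ma and Tuninetti~\cite{mt}]
\label{thm}
Over any finite field, with $r\ge1$, $\Ksf-r\ge t+1$ and non-zero
encoding coefficients $\alpha$, the following hold.

(a) Fixed demands. For any $\Dp$ and $\Ac$, the $\beta^{(\Ac)}_{\Sc}$
are decoding coefficients if and only if they have the
form~\eqref{eq:prod} for some $\tb^{(\Ac)},c^{(\Ac)}$ that satisfy
every equation of~\eqref{eq:sys} with $\Delta^{(\Ac)}_{\Tc+k}\neq0$.

(b) All demands. The coefficients $\alpha$ are feasible if and only
if the whole system~\eqref{eq:sys} is solvable for every $\Ac$. Its
solution is then determined by $\alpha$, and for every $\Dp$ the only
decoding coefficients are those given by this solution
and~\eqref{eq:prod}.

(c) Free coefficients. The system~\eqref{eq:sys} is solvable for a
given $\Ac$ if and only if $\Gc(\Ac\cup\Lc)$ has a potential. It is
solvable for all $\Ac$ if and only if $\Gc([\Ksf])$ has a potential.
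In either graph, any non-zero coefficients on any spanning tree extend
in exactly one way to coefficients that admit a potential. Each other
edge is determined by the cycle that it closes.
\end{theorem}

{\bf Remark 1.} If no minor $\Delta^{(\Ac)}_{\Sc}$ vanishes, as the
divisions in~\cite{mt} require, then (a) is the equivalence stated
there, even when $\alpha$ is chosen after $\Dp$. For other fixed
demands the whole system need not hold (Appendix~\ref{app:a}). Over a
small field it can happen that every $\Dp$ has a vanishing minor, for
instance when $(\qsf,\Ksf,r,t)=(3,5,2,1)$. Part (b) covers such fields
too. \hfill$\square$

{\bf Remark 2.} Taking $p\equiv1$ shows that~\eqref{eq:eps} is
feasible. In general, \eqref{eq:pot} gives
\[
p(\Sc)\,W_\Sc=\sum_{k\in\Sc}\epsilon_{k,\Sc-k}\,p(\Sc-k)\,B_{k,\Sc-k}.
\]
Thus the feasible schemes are exactly the scheme of~\cite{wan} with
its parts and its messages rescaled. They have
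$\binom{\Ksf}{t}+\binom{\Ksf}{t+1}-1$ free coefficients.
\hfill$\square$

\section{Proof of Main Result}
\label{sec:proof}

Fix $\Ac$ and omit it from the superscripts. The leaders' demand
vectors are linearly independent, so the blocks $B_{\ell,\Tc}$,
$\ell\in\Lc$, take all values independently of one another. Collecting
their coefficients shows that~\eqref{eq:dec} is equivalent to
\begin{equation}
\sum_{k\notin\Tc}\beta_{\Tc+k}\,\alpha_{k,\Tc}\,\xv_k=\mathbf{0},
\qquad\forall\,\Tc\in\Omega_{[\Ksf]}^{t}.
\label{eq:rel}
\end{equation}
If $\ell\in\Sc\cap\Lc$ and $\Tc=\Sc-\ell$, coordinate $\ell$
of~\eqref{eq:rel} reads
\begin{equation}
\alpha_{\ell,\Tc}\,\beta_{\Sc}
=-\sum_{k\notin\Sc\cup\Lc}\alpha_{k,\Tc}\,x_{k,\ell}\,\beta_{\Tc+k}.
\label{eq:rec}
\end{equation}
The sets $\Tc+k$ on the right have fewer leaders than $\Sc$, and
$\beta$ is prescribed on the sets without leaders. Hence decoding
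coefficients are unique when they exist.

\subsection{Case $\Ksf-r=t+1$}
\label{sec:one}

Here $\Ac\cup\Lc=[\Ksf]$, and each equation in~\eqref{eq:rel} is a
linear relation among $r+1$ vectors of $\Fq^r$. Note that
\begin{equation}
\Delta_\Sc\neq0\iff(\xv_k)_{k\notin\Sc}\text{ is a basis of }\Fq^r,
\label{eq:basis}
\end{equation}
because deleting from these $r$ rows the unit vectors $\xv_\ell$,
$\ell\in\Lc\setminus\Sc$, together with their columns, leaves
$\Dp[\Ac\setminus\Sc,\Sc\setminus\Ac]$.

\paragraph*{One relation}
For every $\Tc\in\Omega_{[\Ksf]}^{t}$,
\begin{equation}
\sum_{k\notin\Tc}(-1)^{\phi_{k,\Tc}}\,\Delta_{\Tc+k}\,\xv_k=\mathbf{0}.
\label{eq:one}
\end{equation}
To check coordinate $\ell$, form a square matrix $M$ from the rows
$\Ac\setminus\Tc$ of $\Dp$ by taking column $\ell$ followed by the
columns $\Tc\cap\Lc$. Expansion along the first column shows that the
non-leaders contribute $-\det M$. If $\ell\in\Tc$, the leaders
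contribute nothing, and $\det M=0$ since a column is repeated. If
$\ell\notin\Tc$, they contribute
$(-1)^{\phi_{\ell,\Tc}}\Delta_{\Tc+\ell}$. This equals $\det M$, since
$\Ind_{(\Tc+\ell)\setminus\Ac,\ell}-1$ transpositions sort the columns
of $M$.

\paragraph*{Vanishing minors}
Every solution of~\eqref{eq:rel} satisfies
\begin{equation}
\Delta_\Sc=0\ \Longrightarrow\ \beta_\Sc=0.
\label{eq:zero}
\end{equation}
Indeed, by~\eqref{eq:basis} some unit vector $\xv_\ell$, $\ell\in\Lc$,
lies outside the span of $(\xv_k)_{k\notin\Sc}$. Then $\ell\in\Sc$,
and~\eqref{eq:rel} for $\Tc=\Sc-\ell$ puts
$\beta_\Sc\,\alpha_{\ell,\Tc}\,\xv_\ell$ inside that span.

\paragraph*{Fixed demands}
By~\eqref{eq:zero}, we need only consider coefficients of the form
$\beta_\Sc=\tb_\Sc\Delta_\Sc$. Fix $\Tc$. If all the minors
$\Delta_{\Tc+k}$ vanish, then~\eqref{eq:rel} holds for $\Tc$ and (a)
asks for nothing. Otherwise~\eqref{eq:one} is a non-zero relation among
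$r+1$ vectors that span $\Fq^r$, so the relations among them are
exactly its multiples. Thus~\eqref{eq:rel} holds for $\Tc$ if and only
if, for some $c_\Tc$,
\[
\tb_{\Tc+k}\,\alpha_{k,\Tc}\,\Delta_{\Tc+k}
=(-1)^{\phi_{k,\Tc}}\,c_\Tc\,\Delta_{\Tc+k},
\qquad\forall\,k\notin\Tc.
\]
This is (a).

\paragraph*{All demands}
Each equation of~\eqref{eq:sys} relates the unknowns at the two ends of
an edge of a connected graph by a non-zero factor. As $\tb_\Ac=-1$, a
solution of the whole system is unique and nowhere zero. By (a), it
yields decoding coefficients for every $\Dp$.

Conversely, let $\alpha$ be feasible, so that $\beta_\Sc$ is a function
of $\Dp$. It depends only on $\Dp[\Ac\setminus\Sc,\Sc\setminus\Ac]$ and
is linear in each row of this matrix. This follows
from~\eqref{eq:rec} by induction on $|\Sc\cap\Lc|$, since the matrix
for $\Tc+k$ is the matrix for $\Sc$ without row $k$ and column $\ell$.
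By~\eqref{eq:zero}, $\beta_\Sc$ vanishes when two rows are equal.
Hence $\beta_\Sc=\tb_\Sc\Delta_\Sc$ for a constant $\tb_\Sc$ that does
not depend on $\Dp$.

Now fix $\Tc$. Give the $|\Tc\cap\Lc|+1$ users in $\Ac\setminus\Tc$ the
rows $\xv_\ell$, $\ell\in\Tc\cap\Lc$, and $(1,\ldots,1)$. Then
$(\xv_k)_{k\notin\Tc}$ consists of the $r$ unit vectors and the all-one
vector, and any $r$ of these form a basis. So no $\Delta_{\Tc+k}$
vanishes, and (a) shows that the constants $\tb_{\Tc+k}$ satisfy all
the equations of~\eqref{eq:sys} for this $\Tc$. This proves (b).

\paragraph*{Graph representation}
Put $\sigma_k:=(-1)^{1+\Ind_{\Ac,k}}$. Then
$(-1)^{\phi_{k,\Tc}}=\sigma_k\,\epsilon_{k,\Tc}$. For a leader $k$ this
is immediate, as $\sigma_k=-1$. For $k\in\Ac\setminus\Tc$ it follows
from
\[
\Ind_{\Ac\setminus\Tc,k}+\Ind_{(\Tc+k)\cap\Ac,k}=1+\Ind_{\Ac,k}.
\]
Therefore the substitution
\[
p(\Sc)=\tb_\Sc\prod_{k\in\Sc}\sigma_k,\qquad
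p(\Tc)=c_\Tc\prod_{k\in\Tc}\sigma_k
\]
turns~\eqref{eq:sys} into~\eqref{eq:pot}. Solutions are nowhere zero,
and a potential can be scaled to make $\tb_\Ac=-1$. So the system is
solvable exactly when a potential exists.

In any $\Gc(\Uc)$, arbitrary non-zero coefficients on a spanning tree
define $p$ through~\eqref{eq:pot}, uniquely up to a constant factor.
This $p$ is a potential if and only if every other edge carries
$\alpha_{k,\Tc}=\epsilon_{k,\Tc}\,p(\Tc)/p(\Tc+k)$. The ratio is read
off the tree path between the two ends of the edge. This proves (c) in
the present case, and its spanning tree statement in general.

\subsection{Case $\Ksf-r>t+1$}
\label{sec:many}

Let $u\notin\Ac\cup\Lc$. Decoding coefficients vanish on the sets that
contain $u$ and no leader. By~\eqref{eq:rec} and induction on
$|\Sc\cap\Lc|$, they vanish on every $\Sc$ that contains $u$. Thus
$\beta$ is supported on the subsets of $\Ac\cup\Lc$. For such $\beta$,
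the equations~\eqref{eq:rel} with $\Tc\not\subseteq\Ac\cup\Lc$ are
trivial, and the others are those of the network whose users are
$\Ac\cup\Lc$. Section~\ref{sec:one} applied to that network gives (a),
(b) and the first statement of (c).

\paragraph*{Graph representation}
A potential on $\Gc([\Ksf])$ restricts to each $\Gc(\Ac\cup\Lc)$.
Conversely, suppose that every $\Gc(\Ac\cup\Lc)$ has a potential. We
show by induction on $|\Uc|$ that $\Gc(\Uc)$ has one whenever
$\Uc\supseteq\Lc$ contains at least $t+1$ non-leaders. The base case is
the hypothesis.

Let $\Uc$ contain at least $t+2$ non-leaders. For each of them, $u$,
take a potential $p_u$ on $\Gc(\Uc-u)$. Fix one of them, $w$, and scale
every other $p_u$ to agree with $p_w$ on $\Gc(\Uc-u-w)$. For distinct
$u,v\neq w$, the ratio $p_u/p_v$ is constant on the common domain
$\Gc(\Uc-u-v)$. It equals $1$ at any $t$-subset of $\Uc-u-v-w$, and
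such a subset exists because $|\Uc|\ge r+t+2\ge t+3$. So the $p_u$
agree wherever they overlap. A vertex or an edge of $\Gc(\Uc)$ involves
at most $t+1$ users, and hence lies in some $\Gc(\Uc-u)$. The $p_u$
therefore combine into a potential on $\Gc(\Uc)$. Taking $\Uc=[\Ksf]$
completes the proof of Theorem~\ref{thm}. \hfill$\blacksquare$

\section{Conclusion}
\label{sec:end}
The conditions of Ma and Tuninetti express the uniqueness of the linear
relation among $r+1$ demand vectors of rank $r$. Determinants appear
because the decoding coefficients of a feasible scheme are alternating
and multilinear in the demands. Within the family~\eqref{eq:W}, if some
message is omitted, every scheme that serves all demands with a given
non-empty leader set is a rescaling of the scheme of Wan {\it et al.}

\appendices

\section{Example: $\Ksf=4$, $r=2$, $t=1$}
\label{app:a}
Let $\Lc=\{1,2\}$ and $\rho_{ij}:=\alpha_{i,\{j\}}/\alpha_{j,\{i\}}$.
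By~\eqref{eq:pot}, $\rho_{ij}=\pm p(\{j\})/p(\{i\})$, with the minus
sign exactly for the pairs $\{1,2\}$ and $\{3,4\}$. Removing the edges
of $\alpha_{3,\{1\}}$, $\alpha_{3,\{2\}}$ and $\alpha_{2,\{1\}}$ from
$\Gc([4])$ leaves a spanning tree. The three cycles that they close
give
\begin{equation}
\rho_{13}\rho_{34}\rho_{41}
=\rho_{23}\rho_{34}\rho_{42}
=\rho_{12}\rho_{24}\rho_{41}=-1,
\label{eq:ex}
\end{equation}
in agreement with the direct calculation in~\cite[App.~A]{mt}.

Now let all encoding coefficients equal $1$ and let $\qsf$ be odd, so
that~\eqref{eq:ex} fails. For the particular demands $\xv_3=\xv_1$ and
$\xv_4=\xv_2$ we still have
\[
W_{\{3,4\}}=W_{\{1,4\}}+W_{\{2,3\}}-W_{\{1,2\}}.
\]
Hence the restriction to non-zero minors in Theorem~\ref{thm}(a) cannot
be removed.

\section{Example: $\Ksf=5$, $r=1$, $t=2$}
\label{app:b}
This example shows why the spanning tree must be taken in
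$\Gc([\Ksf])$ when several messages are omitted. Let $\Lc=\{1\}$ and
$\qsf>2$, and write sets without braces. Call a set of edges {\it free}
if every assignment of non-zero values to it extends to a feasible
$\alpha$. By Theorem~\ref{thm}, a free set contains no cycle of
$\Gc([5])$.

The greedy rule of~\cite[Sec.~IV-B]{mt} examines the edges by
decreasing score $1_{\{k\in\Lc\}}+2|\Tc\cap\Lc|$. It accepts an edge
unless it closes a cycle of accepted edges inside some
$\Gc(\Ac\cup\Lc)$. Each of these four graphs omits one non-leader, so
none contains the cycle
\[
12,\ 123,\ 13,\ 134,\ 14,\ 145,\ 15,\ 125,\ 12.
\]
Its eight edges all have the highest score. If ties are broken in their
favor, the rule accepts all eight, although they are not free.

In fact, no free set meets all four graphs in spanning trees. Suppose
that one did, and let $\{a,b,c,d\}=\{2,3,4,5\}$. Its unique path from
$1a$ to $1ab$ would lie in both $\Gc(1abc)$ and $\Gc(1abd)$, hence in
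the star $\Gc(1ab)$, and would be a single edge. The set would then
contain the cycle $12,123,13,134,14,124,12$, a contradiction.

\begin{thebibliography}{9}

\bibitem{man}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp. 2856--2867, 2014.

\bibitem{yma}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory
tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf.
Theory}, vol.~64, no.~2, pp. 1281--1296, 2018.

\bibitem{wan}
K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On optimal
load-memory tradeoff of cache-aided scalar linear function retrieval,''
arXiv:2001.03577, 2020.

\bibitem{sun}
H.~Sun and S.~A. Jafar, ``The capacity of private computation,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, pp. 3880--3897, 2019.

\bibitem{cai}
X.~Cai, L.~Guo, R.~W. Yeung, and R.~Zhang, ``Cache-aided linear
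computation for distributed sources,'' arXiv:2610.20323, 2026.

\bibitem{mt}
Y.~Ma and D.~Tuninetti, ``A general coded caching scheme for scalar
linear function retrieval,'' arXiv:2102.02122, 2021.

\bibitem{zas}
T.~Zaslavsky, ``Biased graphs. I. Bias, balance, and gains,''
\emph{J. Combin. Theory Ser. B}, vol.~47, pp. 32--52, 1989.

\bibitem{mtj}
Y.~Ma and D.~Tuninetti, ``A general coded caching scheme for scalar
linear function retrieval,'' \emph{IEEE J. Sel. Areas Inf. Theory},
vol.~3, no.~2, 2022.

\end{thebibliography}

\end{document}
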